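# Symmetry Breaking in Multiple Instance Regression with Large Gaussian Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the best fit hyperplane of multiple instance regression points in the right direction. We study bags of m independent centered Gaussian instances, in dimension at least two, with Gaussian label noise. The number of bags tends to infinity first, and then m. For squared error we prove three results. (1) If the true model explains a fixed fraction ρ² < 1 of the label variance, the direction is correct for ρ² ≤ 1/3 and otherwise is off by arccos(1/(√3ρ)). This angle increases to 54.7° as the noise decreases. (2) For vanishing noise, the angle jumps from 0 to 54.7° at a sharp threshold of order 1/m. (3) For fixed noise, the standard EM algorithm reaches the same limiting angle from almost every starting point. Results (1) and (2) extend to every power loss with exponent at least one.

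## 1. Introduction

In multiple instance regression (Ray & Page, 2001), a real valued label is attached to a bag of attribute vectors, although only one unknown *primary* instance produced it. For example, the measured activity of a molecule may be due to just one of its conformations. The standard response is to score a hyperplane by the instance it fits best in each bag. Ray and Page conjectured that, given enough bags, the resulting *best fit* hyperplane is usually close to the one obtained by regressing on the primary instances. They left open the conditions under which this holds.

Some bias is to be expected when labels are noisy, since a non-primary instance will sometimes fit by accident. A bias of scale would be fairly harmless. A drug developer could still rank conformations, and could still see which attributes matter. We therefore ask about *direction*. If the instances are independent and isotropic, the true coefficient vector is the only distinguished direction in the problem, so it is tempting to think that the best fit must be parallel to it.

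Our first goal is to show that this is false for large Gaussian bags, and to find the exact limiting angle. The best fit puts substantial weight on attributes that are independent of the label. At fixed positive noise levels, less noise makes the angle larger. Our second goal is to show that local search does not escape the problem. The EM algorithm of Ray and Page finds the tilted hyperplane even from generic starting points arbitrarily close to the truth.

The mechanism has two stages. In a large bag the non-primary instances do nearly all the fitting, and they do it best when their predictions have three times the variance of the label. This fixes the length of the coefficient vector but not its direction. The primary instance then breaks the tie. It helps most when its expected prediction, given the label, equals the label. At low noise a parallel vector of the required length overshoots this target, and the excess length is turned sideways.

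## 2. Task Definition

We observe n independent bags. A bag has independent instances $X_1,\dots,X_m\sim N(0,I_d)$, with $d\ge2$, and label

$$Y=X_1\cdot b^*+\sigma Z,$$

where Z is an independent standard normal. The learner does not know which instance is primary. We call the other $N=m-1$ instances *decoys*.

We scale the label to have variance one, so that $\rho=|b^*|$ satisfies $\rho^2+\sigma^2=1$, and we assume $0<\rho<1$. Any nonsingular instance covariance reduces to this case by a change of coordinates. The cosine of the angle θ between b and $b^*$ is then the correlation between the learned and true predictions.

Fix $p\ge1$. The training error and the risk of a hyperplane are

$$F_n(b)=\frac1n\sum_{i=1}^n\min_j|y_i-x_{ij}\cdot b|^p,\qquad F(b)=\mathbb E\min_j|Y-X_j\cdot b|^p .$$

A best fit hyperplane is a minimizer of $F_n$. Regression on the primary instances converges to $b^*$, so in this model the informal conjecture reads as follows.

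**Conjecture 1** (after Ray & Page, 2001). *For large n, the best fit hyperplane is close to $b^*$.*

Put $q=p+1$ and $\alpha=1/\sqrt q$, and define

$$\mathcal C=\{b:\ |b|=\sqrt q,\ \ \cos\theta=\min(1,\alpha/\rho)\}.$$

For $\rho\le\alpha$ this is a single point on the ray through $b^*$. For $\rho>\alpha$ it is a $(d-2)$-dimensional sphere around that ray.

**Theorem 2.** *Fix $d\ge2$, $p\ge1$, $\rho\in(0,1)$ and $\varepsilon>0$. The following hold for every sufficiently large m.*

*(a) Every local minimizer of F is within ε of $\mathcal C$. If $\rho<\alpha$, the local minimizer is unique and is a positive multiple of $b^*$.*

*(b) Almost surely, for all large n, every best fit hyperplane is within ε of $\mathcal C$.*

For squared error the symmetry breaks at $\rho^2=1/3$. As $\rho\to1$, the limiting angle approaches $\arccos(1/\sqrt3)\approx54.7^\circ$. For absolute error the corresponding values are $\rho^2=1/2$ and $45^\circ$.

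The consequence for prediction is severe. The test set $R^2$, measured on primary instances, is $1-\mathbb E(Y-X_1\cdot b)^2$. For $p=2$ and $\rho^2\ge1/3$, it equals exactly $-1$ on $\mathcal C$, while the training $R^2$ tends to 1. By comparison, ordinary regression with the bag's label copied to every instance converges to $b^*/m$. That baseline has the right direction and a positive test set $R^2$.

Without noise, $b^*$ has zero risk and Conjecture 1 holds. The next theorem locates the transition. Let φ be the standard normal density, let Y and Z here be independent standard normals, and let ζ be an independent exponential variable of mean one. Define

$$\Psi(\lambda)=\mathbb E\min\Big(\lambda|Z|,\ \frac{\zeta}{2\varphi(Y)}\Big)^p .$$

This function is continuous and strictly increasing from 0 to ∞, since $\int\varphi^{1-p}=\infty$. Let $\lambda_p$ be the unique solution of

$$\Psi(\lambda_p)=\Gamma(q)(\pi/2)^{p/2}q^{q/2}.$$

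For squared error the right side is $3\sqrt3\,\pi$.

**Theorem 3.** *Fix $d\ge2$ and $p\ge1$. As $m\to\infty$, let $0<\sigma_m\to0$ with $m\sigma_m\to\lambda\in[0,\infty]$, and let $b_m$ be any global minimizer of F.*

*(a) If $\lambda<\lambda_p$, then $m|b_m-b^*|\to0$.*

*(b) If $\lambda>\lambda_p$, then $|b_m|\to\sqrt q$ and $\theta\to\arccos(1/\sqrt q)$.*

For each m, the limit points of the best fit hyperplanes as $n\to\infty$ are almost surely global minimizers of F (Section 4.4). Thus Conjecture 1 holds below the threshold and fails above it.

## 3. Algorithm

For squared error, Ray and Page proposed the following EM procedure.

1. Choose a starting hyperplane $b_0$.
2. **E step.** From each bag, select an instance with the smallest residual. Ties may be broken arbitrarily.
3. **M step.** Replace the hyperplane by the least squares fit to the selected instances.
4. Repeat steps 2 and 3 until the training error stops decreasing.

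The procedure terminates, because there are finitely many selections. It need not minimize $F_n$, so one might hope that a good start would protect it.

**Theorem 4.** *Let $p=2$, and fix $d\ge2$, $\rho\in(0,1)$ and $\varepsilon>0$. For every sufficiently large m there is a set $\mathcal N\subset\mathbb R^d$ of Lebesgue measure zero with the following property. Almost surely, for each $b_0\notin\mathcal N$, the output of the algorithm started at $b_0$ is within ε of $\mathcal C$ for all large n.*

Consequently, the same conclusion holds for any fixed number of random restarts drawn from a density.

## 4. Analysis

We first determine the length of a critical point of F, and then its direction. The three theorems are proved in Sections 4.4–4.6.

### 4.1 Setup

For $b\ne0$ put

$$s=|b|,\qquad r=\rho\cos\theta,\qquad \eta=\sqrt{1-r^2}\ge\sigma,\qquad V_j=X_j\cdot b/s .$$

Then $V_1=rY+\eta\xi$, where $Y,\xi,V_2,\dots,V_m$ are independent standard normals. The risk depends only on s and r:

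$$F(s,r)=\mathbb E\Lambda,\qquad \Lambda=\min_j|Y-sV_j|^p .$$

We use this formula for all $s>0$ and $|r|<1$. The attainable values of r form the interval $[-\rho,\rho]$, and $\mathcal C$ corresponds to $s=\sqrt q$ and $r=r^*:=\min(\rho,\alpha)$.

Write

$$D(x)=\min_{j\ge2}|x-V_j|,\qquad M=sD(Y/s),\qquad W=Y-sV_1,$$

so that $\Lambda=\min(|W|,M)^p$. The letters c and C denote positive constants that do not depend on m. Except in Section 4.5, ρ is fixed.

**Lemma 5.** *For all x and all $u\ge0$,*

$$\Pr(ND(x)>u)\le e^{-u\varphi(x)/2}.$$

*In particular, $\mathbb E(ND(x))^k\le C_k\varphi(x)^{-k}$. If $x_m\to x$, then $ND(x_m)$ converges to $\zeta/(2\varphi(x))$ in law and in all moments.*

*Proof.* Let $x\ge0$. If $t\le x+1$, then $\varphi\ge e^{-1/2}\varphi(x)\ge\varphi(x)/2$ on $[x-t,x]$. Hence $\Pr(|x-V_2|>t)\le e^{-t\varphi(x)/2}$.

If $t>x+1$, this probability is at most $e^{-(t-x)^2/2}\le e^{-(t-x)/2}$. Here $t-x\ge t/(1+x)\ge t\varphi(x)$, so the same bound holds. Now take $t=u/N$ and raise to the power N.

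Convergence in law follows from $\Pr(|x_m-V_2|\le u/N)\sim2u\varphi(x)/N$. The tail bound gives convergence of moments. ∎

Define $G(s)=\mathbb E\big(s\zeta/(2\varphi(Y/s))\big)^p$. A Gaussian integral gives

$$G(s)=\Gamma(q)(\pi/2)^{p/2}\frac{s^q}{\sqrt{s^2-p}}\qquad(s>\sqrt p),$$

and $G(s)=\infty$ for $0<s\le\sqrt p$. We also set $G(0)=G(\infty)=\infty$. Since

$$\frac{G'(s)}{G(s)}=\frac{p(s^2-q)}{s(s^2-p)},$$

the only critical point of G is its minimum at $\sqrt q$. Moreover $G''(\sqrt q)>0$ and $G(\sqrt q)=\Psi(\lambda_p)$.

If $s_m\to s\in(0,\infty)$, Lemma 5 shows that NM converges in law to $s\zeta/(2\varphi(Y/s))$. If $s_m\to0$ or $s_m\to\infty$, then $NM\to\infty$ in probability, because the density of $s_mV_2$ tends to zero uniformly near any $y\ne0$. Fatou's lemma therefore gives

$$s_m\to s\in[0,\infty]\ \text{ and }\ N^2\operatorname{Var}W\to\infty\quad\Longrightarrow\quad\liminf N^pF\ge G(s).\tag{1}$$

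For fixed ρ the second hypothesis is automatic, since $\operatorname{Var}W=\sigma^2+|b-b^*|^2$.

Finally, let $\varphi_r$ be the density of $(Y,V_1)$. Substituting $y=sx$ gives

$$F=s^q\int\min_j|x-v_j|^p\,\varphi_r(sx,v_1)\prod_{j\ge2}\varphi(v_j)\,dx\,dv .$$

Thus F is smooth, and differentiation yields

$$s\,\partial_sF=\mathbb E\big[\Lambda\,\big(q-Y^2+(r/\eta)Y\xi\big)\big].\tag{2}$$

More generally, $(s\partial_s)^kF=\mathbb E[\Lambda P_k(Y,\xi)]$, where $P_k$ is a polynomial of degree at most 2k whose coefficients are bounded for $|r|\le\rho$.

### 4.2 Variation in Length

**Lemma 6.** *For any $r_m\in[-\rho,\rho]$, the functions $N^pF(\cdot,r_m)$ converge to G, together with all derivatives, uniformly on compact subsets of $(\sqrt p,\infty)$.*

*Proof.* We have $\Lambda\le M^p$, and Lemma 5 gives $\mathbb E[(NM)^p\mid Y]\le Cs^p\varphi(Y/s)^{-p}$. For $s>\sqrt p$ this bound remains integrable after multiplication by any polynomial in Y. Dominated convergence and (1) give pointwise convergence to G. The formula for $(s\partial_s)^kF$ bounds every derivative of $N^pF$ locally uniformly. Apply the Arzelà–Ascoli theorem. ∎

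**Lemma 7.** *For all large m and all $|r|\le\rho$, the function $F(\cdot,r)$ has exactly one critical point $s_m(r)$ in $(0,\infty)$. It is strictly decreasing before this point and strictly increasing after it. Moreover, $s_m(r)\to\sqrt q$ uniformly in r.*

*Proof.* Suppose $\partial_sF(s,r)=0$ along a sequence with $m\to\infty$. We show that $s\to\sqrt q$.

The first step is to show that bounded labels carry much of the risk. Condition on Y and M, and put $u=(1-sr)Y$, so that $W=u-s\eta\xi$. Let $\ell=\min(|u|+s\eta,M)^p$. We always have $\Lambda\le(1+|\xi|)^p\ell$. We have $\Lambda\ge\ell$ when $|\xi|\ge1$ and $u\xi\le0$, an event of conditional probability at least $\Pr(\xi\ge1)$. Hence $\mathbb E[\Lambda\xi^2]\le CF$.

By (2) and the Cauchy–Schwarz inequality,

$$\mathbb E[\Lambda Y^2]\le qF+C\sqrt{F\,\mathbb E[\Lambda Y^2]},$$

so $\mathbb E[\Lambda Y^2]\le CF$. Markov's inequality and Lemma 5 now give a constant K such that

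$$F\le2\,\mathbb E[\Lambda;\,|Y|\le K]\le Cs^p\big(N\varphi(K/s)\big)^{-p}.\tag{3}$$

Put $e_m=\sqrt{2\log m}$. After passing to a subsequence, one of the following cases holds.

*Case 1: s has a limit in $(0,\infty)$.* By (3), $N^pF$ is bounded, so by (1) the limit exceeds $\sqrt p$. By Lemma 6 it is a critical point of G, and hence equals $\sqrt q$.

*Case 2: $s\to\infty$.* By Lemma 5, $(N/s)^p\Lambda$ converges in law to $(\zeta/(2\varphi(0)))^p$, jointly with $(Y,\xi)$ and independently of them. Its second moment stays bounded. By (2), $(N/s)^p\,s\partial_sF$ tends to a positive multiple of $q-1>0$, a contradiction.

*Case 3: $s\to0$ and $se_m\to\infty$.* Put $L=N\varphi\big((K+1)/s-1\big)+1/\sigma$. For $y\in[K+1,K+2]$ and $t\le1$, a union bound gives

$$\Pr\big(\min_j|y/s-V_j|\le t\ \big|\ Y=y\big)\le2tL .$$

Taking $t=1/(4L)$ shows that $F\ge cs^pL^{-p}$. With (3), this implies $N\varphi(K/s)\le CL$. But $N\varphi(K/s)\to\infty$, because $s^{-2}=o(\log m)$. Also $\varphi((K+1)/s-1)=o(\varphi(K/s))$. This is a contradiction.

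*Case 4: $se_m\to\tau\in(0,\infty)$.* The set $\{V_j/e_m\}$ converges in probability to $[-1,1]$ in Hausdorff distance. Hence $\Lambda\to(|Y|-\tau)_+^p$ in probability. The bound $\Lambda\le|Y-sV_2|^p$ gives uniform integrability. By (2) and Gaussian integration by parts,

$$s\partial_sF\to\mathbb E\big[(|Y|-\tau)_+^p(q-Y^2)\big]=-p\tau\,\mathbb E\big[(|Y|-\tau)^{p-1};\,|Y|>\tau\big]<0,$$

a contradiction.

*Case 5: $se_m\to0$.* Let J be the index attaining the minimum in Λ. Differentiating Λ directly gives

$$\partial_sF=-p\,\mathbb E\big[|Y-sV_J|^{p-1}\operatorname{sgn}(Y-sV_J)\,V_J\big].$$

With probability tending to one, $|Y|>s\max_j|V_j|$, and then $V_J$ is the extreme value on the side of Y. All moments of $\max_j|V_j|/e_m$ are bounded. Hence $\partial_sF/e_m\to-p\,\mathbb E|Y|^{p-1}<0$, a contradiction.

So for large m, all critical points lie in any prescribed neighborhood of $\sqrt q$. By Lemma 6, on a small such neighborhood $\partial_s^2F>0$ and $\partial_sF$ changes sign from negative to positive. The lemma follows. ∎

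### 4.3 Variation in Direction

The limit G does not involve r, so the direction is decided at the next order. Write

$$F(s,r)=\mathbb EM^p-B(s,r),\qquad B(s,r)=\mathbb E\,(M^p-|W|^p)_+ .$$

The first term depends only on s. The term B is the gain due to the primary instance.

**Lemma 8.** *There is a constant $c_p>0$ with the following property. Let $s_m\to\sqrt q$ and $r_m\to r$, with $|r_m|<1$, and evaluate B and its derivative at $(s_m,r_m)$.*

*(a) If $|r|<1$, then $N^qB\to c_p/|\alpha-r|$, where the limit is ∞ for $r=\alpha$.*

*(b) If $|r|<1$ and $r\ne\alpha$, then $N^q\partial_rB\to c_p\operatorname{sgn}(\alpha-r)/(\alpha-r)^2$.*

*(c) If $r\ne\alpha$, then $N^qB$ is bounded, even when $|r|=1$.*

*Proof.* Put $a=1/s_m$, so that $a\to\alpha$. Let $f_r(y,v)=\eta^{-1}\varphi((v-ry)/\eta)$ be the conditional density of $V_1$ given $Y=y$. Then

$$\frac{N^qB}{s_m^p}=\int\varphi(y)I_m(y)\,dy,\qquad I_m(y)=N^q\int f_{r_m}(y,v)\,\mathbb E\big(D(ay)^p-|v-ay|^p\big)_+\,dv .$$

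*Pointwise limit.* Suppose $|r|<1$, and substitute $v=ay+w/N$. Note that $\int(t^p-|w|^p)_+\,dw=(2p/q)t^q$. Lemma 5 and dominated convergence give

$$I_m(y)\to\frac{2p}{q}\,\frac{\Gamma(q+1)}{(2\varphi(\alpha y))^q}\,f_r(y,\alpha y).$$

Because $q\alpha^2=1$, we have $\varphi(\alpha y)^q=(2\pi)^{-p/2}\varphi(y)$. The density of the label therefore cancels, and $\varphi(y)I_m(y)$ tends to a constant multiple of $f_r(y,\alpha y)$. Furthermore,

$$\int f_r(y,\alpha y)\,dy=\int\frac1\eta\,\varphi\Big(\frac{(\alpha-r)y}{\eta}\Big)dy=\frac1{|\alpha-r|}.\tag{4}$$

For $r=\alpha$, Fatou's lemma proves (a). The pointwise limit also holds with $\partial_rf$ in place of f, and (4) may be differentiated when $r\ne\alpha$. To finish (a) and (b), it remains to dominate the integrals over y.

*Domination.* Suppose $r\ne\alpha$. Choose $\delta\in(0,\alpha/2)$ with $|a-r_m|\ge2\delta$ for large m. Split the integral over v into a *near* part, where $|v-ay|\le\delta|y|$, and a *far* part. When $|r|<1$, direct differentiation gives, for large m,

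$$f_{r_m}+|\partial_rf_{r_m}|\le C(1+|y|)\,e^{-(v-r_my)^2/4}.$$

In the near part, $|v-r_my|\ge\delta|y|$. By Lemma 5, its contribution to the integrand over y is at most

$$C(1+|y|)\,e^{-\delta^2y^2/4}\,\varphi(y)\varphi(ay)^{-q}.$$

Since $qa^2\to1$, this is at most $Ce^{-cy^2}$.

The far part vanishes unless $D(ay)>\delta|y|$. The function D is 1-Lipschitz, so on this event $D(ay)\le2D((a-\delta/2)y)$. Hence

$$\varphi(y)\,N^q\,\mathbb E\big[D(ay)^q;\,D(ay)>\delta|y|\big]\le C\varphi(y)\,\varphi\big((a-\delta/2)y\big)^{-q}\le Ce^{-cy^2}.\tag{5}$$

The far part is at most $C(1+|y|)$ times the left side of (5). This proves (a) and (b).

*Proof of (c).* Now $\eta=\sqrt{1-r_m^2}$ may tend to zero. In the near part use $f_{r_m}\le\eta^{-1}\varphi(\delta y/\eta)$. For large m we also have $\varphi(y)\varphi(ay)^{-q}\le Ce^{\delta^2y^2/4}$. The near part therefore contributes at most $C\int\eta^{-1}e^{-\delta^2y^2/(4\eta^2)}dy$, which does not depend on η.

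Since f integrates to one in v, the far part contributes at most

$$N^q\,\mathbb E\big[D(aY)^p;\,D(aY)>\delta|Y|\big].$$

On this event, when $|Y|\ge1$, we have $D^p\le D^q/\delta$, and (5) applies. For $|y|\le1$, Lemma 5 shows that $ND(ay)$ is stochastically at most $\zeta'=2\zeta/\varphi(1)$. The remaining contribution is thus at most

$$N\int\mathbb E\big[\zeta'^{\,p};\,\zeta'>N\delta|y|\big]\,dy=(2/\delta)\,\mathbb E\zeta'^{\,q}.\qquad∎$$

### 4.4 Critical Points

Call the line through $b^*$ the *axis*. By Lemma 7 and rotational symmetry about the axis, F has exactly two nonzero critical points on it:

$$b^\pm=\pm s_m(\pm\rho)\,b^*/\rho .$$

We call $b^-$ *exceptional*. We also call $b^+$ exceptional if $\rho>\alpha$. All other nonzero critical points are *regular*.

**Lemma 9.** *Fix $\varepsilon>0$. For all large m:*

*(a) Every regular critical point is at distance less than ε from $\mathcal C$. If $\rho<\alpha$, the only one is $b^+$.*

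*(b) At an exceptional point, the Hessian of F is $\operatorname{diag}(\partial_s^2F,\ \mu I_{d-1})$ with $\mu<0$, in coordinates along and across the axis.*

*(c) Every regular critical point has smaller risk than the origin and than every exceptional point.*

*Proof.* At a nonzero critical point $s=s_m(r)$, and $s_m(r)\to\sqrt q$. Off the axis the map $b\mapsto(s,r)$ is a submersion, so a critical point there also has $\partial_rB=0$. By Lemma 8(b), any sequence of such points has $r\to\alpha$. This is impossible if $\rho<\alpha$. When $\rho\le\alpha$, the point $b^+$ converges to $\mathcal C$. This proves (a).

For (b), the block form follows from symmetry. Moving a distance z across the axis from $b^\pm$ changes s by $O(z^2)$ and changes r to $\pm\rho(1-z^2/(2s^2))+O(z^4)$. Since $\partial_sF=0$,

$$\mu=\pm(\rho/s^2)\,\partial_rB .$$

By Lemma 8(b), this is negative at each exceptional point.

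For (c), Lemma 7 shows that the risk initially decreases along every ray and is least at $s_m(r)$. This handles the origin. Now let $(s,r)$ be regular and $(s',r')$ exceptional. Then $r\to r^*$ and $|\alpha-r^*|<|\alpha-r'|$. Lemma 7 and Lemma 8(a) give, for large m,

$$F(s,r)\le F(s',r)<F(s',r').\qquad∎$$

*Proof of Theorem 2.* The origin is not a local minimizer, by Lemma 7. Neither is an exceptional point, by Lemma 9(b). So (a) follows from Lemma 9(a), once we know that a minimizer exists.

For a unit vector e we have $\min_j|y-sx_j\cdot e|\ge s\min_j|x_j\cdot e|-|y|$. Minkowski's inequality then gives

$$F(b)^{1/p}\ge c_m|b|-C,\qquad c_m>0,\tag{6}$$

so a minimizer exists.

For fixed m, apply the uniform strong law of large numbers on the unit sphere. It shows that almost surely a bound of the form (6) holds for $F_n$, uniformly over large n. The same law gives $F_n\to F$ uniformly on compact sets. Best fit hyperplanes are therefore bounded, and all their limit points minimize F. This argument applies for every m and ρ, and it proves (b). ∎

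### 4.5 Variation in Noise

*Proof of Theorem 3.* Consider any sequence of hyperplanes, and pass to a subsequence on which $N\sqrt{\operatorname{Var}W}\to\omega\in[\lambda,\infty]$.

If $\omega=\infty$, then (1) gives $\liminf N^pF\ge G(\sqrt q)$. Moreover, $N^pF\to G(\sqrt q)$ is possible only if $s\to\sqrt q$.

If $\omega<\infty$, then $|b-b^*|\to0$ and $s\to1$. We have $NW=N(1-sr)Y-Ns\eta\,\xi$, with $\eta\ge\sigma_m$. Along a further subsequence the two coefficients converge to β and ν, where $\nu\ge\lambda$ and $\beta^2+\nu^2=\omega^2$. Lemma 5 and Fatou's lemma give

$$\liminf N^pF\ \ge\ \mathbb E\min\Big(|\beta Y-\nu\xi|,\ \frac{\zeta}{2\varphi(Y)}\Big)^p\ \ge\ \Psi(\lambda).\tag{7}$$

For the last inequality, condition on Y. Shifting a centered normal variable, or increasing its variance, stochastically increases its absolute value. The inequality is strict unless $\beta=0$ and $\nu=\lambda$.

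We compare these lower bounds with two candidates. First, any b with $|b|=\sqrt q$ has $N^pF\le\mathbb E(NM)^p$, which tends to $G(\sqrt q)=\Psi(\lambda_p)$. Second, if $\lambda<\infty$, then $b=b^*$ has $\beta=0$, $\nu=\lambda$ and $N^p\Lambda\le|N\sigma_mZ|^p$. Hence $N^pF(b^*)\to\Psi(\lambda)$.

Suppose $\lambda<\lambda_p$. Comparison with $b^*$ shows that every convergent subsequence of minimizers has $\omega<\infty$ and equality in (7). Thus $\omega=\lambda$. Since $\operatorname{Var}W=\sigma_m^2+|b_m-b^*|^2$, part (a) follows.

Suppose $\lambda>\lambda_p$. Comparison with the first candidate excludes $\omega<\infty$ and forces $s\to\sqrt q$. For large m the value $r=\alpha$ is attainable, since $\rho\to1$. A minimizer therefore satisfies $B(s,r)\ge B(s,\alpha)$, and so $N^qB(s,r)\to\infty$ by Lemma 8(a). By Lemma 8(c), $r\to\alpha$. Hence $\cos\theta=r/\rho\to\alpha$. ∎

### 4.6 Convergence of the Algorithm

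*Proof of Theorem 4.* Take m large. We first study the algorithm with infinitely many bags.

For $b\ne0$, let J be the index selected in the E step, which is almost surely unique. Put $H(b)=\mathbb E[X_JX_J^\top]$ and $h(b)=\mathbb E[YX_J]$. Then $H\succeq\gamma I$, where $\gamma=\mathbb E\min_j(X_j\cdot e)^2>0$ for any unit vector e. Also $\nabla F=2(Hb-h)$. One cycle of the algorithm is the map

$$T(b)=H^{-1}h=b-\tfrac12H^{-1}\nabla F(b).$$

Evaluating the new hyperplane on the old selection gives

$$F(T(b))\le F(b)-\gamma\,|T(b)-b|^2.\tag{8}$$

*Step 1: the map near the axis.* For b on the axis, the components of the instances across the axis are independent of Y, of J and of the components along the axis. So T maps the axis into itself, and there $H=\operatorname{diag}(\mathbb EV_J^2,\ I_{d-1})$. At an exceptional point, Lemma 9(b) gives

$$DT=\operatorname{diag}\Big(1-\frac{\partial_s^2F}{2\,\mathbb EV_J^2},\ \ (1-\mu/2)I_{d-1}\Big).$$

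By Lemma 6, both F and $\partial_s^2F$ are $O(m^{-2})$ at this point. The triangle inequality gives $s(\mathbb EV_J^2)^{1/2}\ge1-\sqrt F$. Hence the first diagonal entry is close to one, and the others exceed one. In particular, $\det DT(b^-)\ne0$.

Let P be the projection across the axis. As b approaches an exceptional point,

$$PT(b)=(1-\mu/2)Pb+o(|Pb|).$$

So $|PT(b)|\ge|Pb|$ in a neighborhood of that point. An orbit that never meets the axis therefore cannot converge to it.

*Step 2: almost no orbit meets the axis.* The vector $(Y,X_1\cdot b,\dots,X_m\cdot b)$ is a nondegenerate Gaussian whose covariance is polynomial in b. The index J is a fixed function of this vector. Given the vector, the first two moments of each $X_j$ are polynomials in it, with coefficients analytic in b. Gaussian integrals of polynomials over a fixed region are analytic in the covariance. So T is real analytic on the connected set $\mathbb R^d\setminus\{0\}$.

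Its Jacobian determinant is not identically zero, by Step 1, and therefore vanishes only on a null set. Elsewhere T is a local diffeomorphism. Hence preimages of null sets are null. The axis, which includes the origin, is null. So is the set $\mathcal N$ of starting points whose orbit ever meets it.

*Step 3: the remaining orbits.* Let $b_0\notin\mathcal N$ and $b_{k+1}=T(b_k)$. By (6) and (8), the orbit is bounded and its steps tend to zero. Its limit points therefore form a connected set.

The origin is not among them, since it is a strict local maximum by Lemma 7 and the risk is nonincreasing along the orbit. Every limit point is thus a fixed point of T, that is, a critical point of F.

For large m, the exceptional points are isolated among critical points, by Lemma 9(a). If one were a limit point, the whole orbit would converge to it, contrary to Step 1. So all limit points are regular. By Lemma 9(c), there is a k such that

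$$F(b_k)<F(0)\quad\text{and}\quad F(b_k)<F(b')\ \text{ for every exceptional } b'.\tag{9}$$

*Step 4: finite samples.* Let $H_n$ and $h_n$ be the sample versions of H and h. At each $b\ne0$, the selected index of a bag is almost surely constant in a neighborhood of b. The summands also have an integrable envelope. The usual finite cover proof of the uniform strong law therefore applies, however ties are broken. Almost surely, $H_n\to H$ and $h_n\to h$ uniformly on compact subsets of $\mathbb R^d\setminus\{0\}$.

For large n, the sample version of (8) holds with a positive constant. So the algorithm halts only at a fixed point, and its output $\hat b_n$ satisfies $H_n(\hat b_n)\hat b_n=h_n(\hat b_n)$. Regard the sequence of iterates as constant after halting.

By uniform convergence, the k-th sample iterate tends to $b_k$. The training error never increases, so $\limsup F_n(\hat b_n)\le F(b_k)$. By the sample version of (6), the outputs are bounded, and every limit point b satisfies $F(b)\le F(b_k)$.

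By (9), this b is neither the origin nor exceptional. Passing to the limit in the fixed point equation gives $H(b)b=h(b)$. So b is a regular critical point, and Lemma 9(a) completes the proof. ∎

## 5. Related Work

Ray and Page (2001) introduced the objective, the algorithm and the conjecture studied here. They also reported experiments in which a training $R^2$ close to one accompanied unsatisfactory test accuracy. Their data generators differ from ours.

The closest theoretical work is by Chauhan et al. (2024). For bags of independent instances, they prove that a sufficiently small bag error implies a small instance error. They also strengthen the original hardness result to inapproximability. Gupta and Saket (2025) give efficient algorithms for learning linear regressors from random Gaussian bags. Levien (2026) studies EM iterations in a noiseless Gaussian model where the primary instance is chosen by an extremal rule. To our knowledge, none of these works locates the minimizer of the best fit objective under label noise. Theorem 3 gives a sharp boundary for its recovery of the true model, and Theorems 2 and 4 describe what is learned at fixed noise.

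The length $\sqrt q$ is predicted by the theory of random quantization, with the decoys playing the role of a random codebook. The function G is a case of the limiting distortion formula of that theory (Zador, 1982; Cohort, 2004). Thiede and Brahma (2019) observed the same widening effect for generative models trained on the best of several samples. We claim no novelty for this leading term. It depends on the labels only through their marginal distribution, and here it is the same in every direction. The new ingredients are the contribution of the one correlated codeword (Lemma 8) and the control of all critical points (Lemmas 7 and 9).

It has long been known that optimizing over hidden assignments can make an estimator inconsistent (Bryant & Williamson, 1978). Abid et al. (2017) prove this for least squares with shuffled labels, and Balanov et al. (2024) analyze assignment bias in Gaussian mixtures. The device of pulling back a null set to show that an iteration avoids saddle points is used by Lee et al. (2016).

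## 6. Conclusion and Future Work

For large bags of independent Gaussian instances, we have determined the limiting length and direction of the best fit hyperplane. As the noise grows, the hyperplane passes through three regimes. It is accurate below a threshold of order 1/m. It then tilts abruptly by $\arccos(1/\sqrt{p+1})$. Finally it turns back, regaining the true direction when the signal explains only a fraction $1/(p+1)$ of the label variance. For squared error and fixed noise, the EM algorithm reaches the same limit from almost every start.

The tilt does not require exactly Gaussian data. Suppose another bag distribution can be coupled to ours with

$$\|Y-Y'\|_p+\big\|\max_j|X_j-X'_j|\big\|_p\le\delta .$$

Then $F^{1/p}$ changes by at most $\delta(1+|b|)$. By (6), for fixed large m and small enough δ, the global minimizers remain near $\mathcal C$.

Strong dependence within a bag can remove the tilt, however. Suppose each decoy is the primary instance plus independent isotropic Gaussian noise. For fixed $|b|$, the expected loss given W is then increasing in $|W|$, so the risk is least when b points along $b^*$. In this respect independent decoys are the harder case.

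Our proofs give no explicit bound on how large m must be, so they make no claim about the bag sizes in the original experiments. An immediate question is the smallest bag size at which the symmetry breaks. We have also not treated the critical case $\lambda=\lambda_p$, or the behavior of the algorithm when the noise vanishes with m. Perhaps the most useful next step is to determine how much correlation within a bag is needed to restore the true direction.
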